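# Alternating Least Squares Can Converge to Strict Saddles from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization is known to avoid strict saddles of analytic, strongly bi-convex functions under a rank condition. We show that strong bi-convexity cannot be dropped, even at one point. There is a coercive, strictly bi-convex quartic that meets these hypotheses everywhere except at one strict saddle, and this saddle attracts an open set of initializations. We then show that unregularized alternating least squares can fail in a similar way on noiseless matrix sensing. For every $\delta\in(0,1)$ and every $n\times n$ target of rank $r\ge5$ with $n\ge5r+3$, we construct an operator with isometry constant $\delta$ for which the estimates converge to a matrix of rank $r-4$ from an open set of initializations. For suitable targets, including orthogonal projectors of rank at least $3600/\delta^2$, a Gaussian initialization fails with probability $1-O(1/n)$ as $n$ grows with the spectrum and $\delta$ fixed. The operators are tailored to the target, and arithmetic is exact.

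## 1. Introduction

Our subject is the two-block problem

$$\underset{x,\,y}{\text{minimize}}\ f(x,y),\tag{1}$$

and the method that minimizes exactly over each block in turn.

> **Algorithm 1** Alternating Minimization
>
> Given $x_0$, set $y_k=\arg\min_y f(x_{k-1},y)$ and $x_k=\arg\min_x f(x,y_k)$ for $k=1,2,\ldots$

A central instance is matrix sensing. A matrix $M\in\mathbb R^{n\times n}$ of rank $r$ is observed through a linear operator $\mathcal A$, and one minimizes

$$f(X,Y)=\tfrac12\|\mathcal A(XY^\top-M)\|_2^2,\qquad X,Y\in\mathbb R^{n\times r}.\tag{2}$$

In this setting Algorithm 1 is called alternating least squares (ALS). If $\mathcal A$ has the restricted isometry property (RIP) with a small constant, every stationary point of (2) is a global minimizer or a strict saddle (Li et al., 2020; see also Bhojanapalli et al., 2016; Ge et al., 2017). Many first-order methods avoid strict saddles from almost every initialization (Lee et al., 2019; Muşat & Boumal, 2025). Li, Zhu and Tang proved a result of this kind for Algorithm 1.

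**Assumption 1.** *$f$ is real analytic, and $\nabla^2_{xy}f$ has full row rank at every strict saddle.*

**Assumption 2** (Strong bi-convexity)**.** *$\nabla_x^2f\succ0$ and $\nabla_y^2f\succ0$ at every point.*

**Theorem 1** (Corollary 1 of Li et al., 2019)**.** *Under Assumptions 1 and 2, for almost every $x_0$, the sequence of Algorithm 1 converges to a second-order stationary point if it is bounded.*

Assumption 2 fails for (2) wherever a factor loses rank. The matrix sensing guarantee of Li et al. (2019, Proposition 4) uses both a ridge penalty and a proximal term. Yet the failure looks harmless. As long as the fixed factor has full column rank, the subproblem has a unique solution, and after orthonormalization it is well conditioned. This suggests the following question.

> **Question**: Does saddle avoidance survive when the subproblems are merely convex with unique solutions? In particular, does a small RIP constant make randomly initialized ALS converge to the target?

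Both answers are negative.

**Theorem 2** (One degenerate point suffices)**.** *There is a coercive, strictly bi-convex quartic polynomial on $\mathbb R^2\times\mathbb R^3$ such that:*

1. *$\nabla_{xy}^2f$ has full row rank everywhere;*
2. *$\nabla_x^2f\succ0$ everywhere, and $\nabla_y^2f\succ0$ everywhere except at the origin;*
3. *the origin is a strict saddle, and Algorithm 1 converges to it from a nonempty open set of initializations.*

The introductory statement of Li et al. (2019, Theorem 2) asks only that $f$ be "bi-convex". Our example shows that the word must be read in the strong sense used in their proof.

**Theorem 3** (Failure of ALS)**.** *Let $\delta\in(0,1)$, $r\ge5$ and $n\ge5r+3$. Let $M\in\mathbb R^{n\times n}$ be any matrix of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. There are a linear operator $\mathcal A$ satisfying*

$$(1-\delta)\|\Delta\|_F^2\le\|\mathcal A(\Delta)\|_2^2\le(1+\delta)\|\Delta\|_F^2\quad\text{for all }\Delta\in\mathbb R^{n\times n},\tag{3}$$

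*a strict saddle $(X^\star,Y^\star)$ of (2), and a nonempty open set $\mathcal X\subset\mathbb R^{n\times r}$ with the following properties.*

1. *For $X_0\in\mathcal X$, every ALS subproblem has a unique solution, and $X_kY_k^\top$ converges to $X^\star Y^{\star\top}$, which has rank $r-4$. Moreover, $(X_k\Gamma_k,Y_k\Gamma_k^{-\top})\to(X^\star,Y^\star)$ for some invertible $\Gamma_k$ that make the columns of $X_k\Gamma_k$ orthonormal.*
2. *If $\|M\|_F\ge60\,\sigma_{r-4}/\delta$, these objects can be chosen so that a standard Gaussian $X_0$ lies in $\mathcal X$ with probability at least $1-C/n$. Here $C$ depends only on $\delta$ and $\sigma_1,\dots,\sigma_r$. The set $\mathcal X$ then also contains the spectral initialization, formed by the top $r$ left singular vectors of $\mathcal A^*\mathcal A(M)$.*

Thus no absolute RIP constant guarantees any fixed positive probability of success, even for targets of condition number one and with unlimited iterations.

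The known positive results for ALS use stronger hypotheses. Jain et al. (2013) prove convergence from the spectral initialization when the RIP constant of order $2r$ is below $\sigma_r^2/(100r\sigma_1^2)$. Lee & Stöger (2022) prove convergence from a random initialization for rank one and Gaussian measurements, and ask about higher ranks. By Theorem 3, an extension to all targets cannot rest on an absolute RIP constant alone.

Earlier negative results concern other obstacles. Powell (1973) made three-block minimization cycle. Du et al. (2017) showed that gradient descent can take exponentially long to pass strict saddles, although it does pass them. Zhang et al. (2018) found spurious local minima at RIP constant $1/2$. Closest to our work, Levin et al. (2023) exhibited a low-rank descent method whose iterates lose rank in the limit and miss stationarity. In Theorem 3 a loss of rank occurs for exact ALS, arbitrarily close to an isometry, and with probability tending to one.

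These are worst-case results. The construction relies on exact cancellations, and the constant $C$ that it yields is very large. We make no claim about Gaussian operators, ranks below five, or boundedness of the ALS factors without normalization.

## 2. Preliminary

**Definition 1.** *A stationary point of a $\mathcal C^2$ function is a strict saddle if the Hessian there has a negative eigenvalue, and is second-order stationary otherwise. A function is strictly bi-convex if it is strictly convex in each block for every value of the other block.*

**Definition 2.** *An operator has RIP of order $k$ with constant $\delta$ if the inequalities in (3) hold for all matrices of rank at most $k$.*

The usual proof of saddle avoidance linearizes the iteration at the saddle. In our examples the iteration is singular there, and the attracted set contains a thin cusp with its tip at the saddle. The next theorem produces such a cusp from a linearization along a curve. We write $B(z,\epsilon)$ for an open ball. Estimates in $p$ refer to $p\downarrow0$.

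**Theorem 4** (Attracting Cusp)**.** *Let $K,T\ge1$ be integers, $N=2KT$ and $\rho\in(0,1)$. Let $\gamma(p)=pv+O(p^2)$ be a polynomial curve in a Euclidean space, with $\|v\|=1$. Let $g$ be a $\mathcal C^2$ mapping from an open subset into that space. Suppose that, for small $p>0$:*

*(a) $g$ is defined on $B(\gamma(p),p^K)$, and $\|Dg\|+\|D^2g\|=O(p^{-K})$ uniformly on this ball;*

*(b) $g(\gamma(p))=\gamma(\rho p)+O(p^{2N})$;*

*(c) $Dg(\gamma(\rho^{T-1}p))\cdots Dg(\gamma(\rho p))\,Dg(\gamma(p))=\rho^Tvv^\top+O(p)$.*

*Put $\Omega(p_0)=\bigcup_{0<p<p_0}B(\gamma(p),p^N)$. For all small $p_0$, the orbit of each $z\in\Omega(p_0)$ is defined for all time, has norm $O(p_0)$ throughout, and converges to $0$. For every $p_1>0$, we have $g^{Tj}(z)\in\Omega(p_1)$ for all large $j$.*

*Proof.* Let $z=\gamma(p)+\xi_0$ with $\|\xi_0\|<p^N$, and put $\xi_j=g^j(z)-\gamma(\rho^jp)$. Suppose that $j<T$ and $\xi_j=O(p^{N-jK})$. Since $N-jK>K$, the point $g^j(z)$ lies in the ball of (a) at parameter $\rho^jp$. Taylor's formula and (b) give

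$$\xi_{j+1}=Dg(\gamma(\rho^jp))\,\xi_j+O(p^{2N-(2j+1)K}).$$

Hence $\xi_{j+1}=O(p^{N-(j+1)K})$, and by induction the display holds for every $j<T$.

The error made at step $j$ is multiplied by $T-1-j$ further Jacobians. Its contribution to $\xi_T$ is therefore $O(p^{2N-(j+T)K})=O(p^{N+1})$. With $s=\langle v,\xi_0\rangle$, condition (c) yields

$$g^T(z)=\gamma(\rho^Tp)+\rho^Tsv+O(p^{N+1})=\gamma(p')+O(p^{N+1}),\qquad p'=\rho^T(p+s).$$

Since $N\ge2$, we have $p'/p\to\rho^T$ uniformly. For small $p_0$ it follows that $g^T(z)\in B(\gamma(p'),p'^N)$ and $0<p'\le\frac{1+\rho^T}{2}p$. The intermediate iterates are $O(p)$. Repeating the argument proves all the claims. □

## 3. An Attracting Saddle of a Strictly Bi-convex Quartic

Write $x=(s,a)$ and $y=(t,b,w)$, and define

$$f=\tfrac12(s-6aw)^2+\tfrac12(b+sw)^2+\tfrac1{18}s^2w^2+\tfrac12a^2+3t^2-st-2ab+8\|y\|^4.\tag{4}$$

The pair $(a,b)$ carries the negative curvature. If $w$ were frozen at zero, each iteration near the origin would multiply $a$ by about $4$. The pair $(s,t)$ acts as a clock that contracts by $1/6$. When the $x$-step shrinks $s$, it also shrinks the product $sw$ chosen by the preceding $y$-step. The coefficients are set so that the force on $a$ then vanishes to first order.

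### 3.1. The Mapping Function

This example can be treated directly in blown-up coordinates. Achour et al. (2025) use blow-ups for the opposite purpose of proving saddle avoidance.

**Lemma 1.** *Let $a=s^3\hat a$, with $s\ne0$ and $|s|,|\hat a|$ small. One iteration of Algorithm 1 from $(s,a)$ produces $y=O(|s|)$ and*

$$s_+=\left(\tfrac16+O(s^2)\right)s,\qquad a_+=O(|s|^5),$$

*uniformly in $\hat a$.*

*Proof.* We check in Section 3.2 that $f$ is strictly bi-convex, so it suffices to solve $\nabla_yf(x,y)=0$ and $\nabla_xf(x_+,y)=0$. Substitute

$$t=s\hat t,\quad b=s^3\hat b,\quad w=s^2\hat w,\quad s_+=s\lambda,\quad a_+=s^3\mu,$$

and put $\chi=\hat t^2+s^4\hat b^2+s^2\hat w^2$. After division by powers of $s$, the five equations become

$$\begin{aligned}
6\hat t-1+32s^2\chi\hat t&=0,\\
\hat b+\hat w-2\hat a+32s^2\chi\hat b&=0,\\
\hat b+(\tfrac{10}9+32\chi)\hat w-6\hat a+36s^4\hat a^2\hat w&=0,\\
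\lambda-\hat t+s^4\hat w(\hat b+\tfrac{10}9\lambda\hat w-6\mu)&=0,\\
\mu-2\hat b-6\lambda\hat w+36s^4\hat w^2\mu&=0.
\end{aligned}$$

At $s=0$ their solution is $(\hat t,\hat b,\hat w,\lambda,\mu)=(\frac16,-2\hat a,4\hat a,\frac16,0)$. At $s=\hat a=0$, the Jacobian in these unknowns is block triangular, with diagonal blocks $6$, $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$, $1$ and $1$. The implicit function theorem gives a solution that is analytic in $(s^2,\hat a)$. It differs from the solution at $s=0$ by $O(s^2)$. □

### 3.2. Proof of Theorem 2

**(1) Convexity and rank.** For directions $\dot x=(\dot s,\dot a)$ and $\dot y=(\dot t,\dot b,\dot w)$,

$$\begin{aligned}
\nabla_x^2f[\dot x,\dot x]&=(\dot s-6w\dot a)^2+\tfrac{10}9w^2\dot s^2+\dot a^2,\\
\nabla_y^2f[\dot y,\dot y]&\ge6\dot t^2+(\dot b+s\dot w)^2+(36a^2+\tfrac19s^2)\dot w^2+32\|y\|^2\|\dot y\|^2.
\end{aligned}$$

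The first form is always positive definite. The second is positive definite unless $x=0$ and $y=0$. In particular $f$ is strictly bi-convex. The columns of $\nabla_{xy}^2f$ indexed by $(t,b)$ form the matrix $\left[\begin{smallmatrix}-1&w\\0&-2\end{smallmatrix}\right]$, whose determinant is $2$.

**(2) Coercivity.** Put $\tilde s=s-6aw$, so that $st=\tilde st+6awt$. We have

$$\tilde st\le\tfrac14\tilde s^2+t^2,\qquad6awt\le\tfrac13a^2+\tfrac{27}4\|y\|^4,\qquad2ab\le\tfrac1{12}a^2+12b^2.$$

Hence $f\ge\frac14\tilde s^2+\frac1{12}a^2+\|y\|^4-12\|y\|^2$, and every sublevel set is bounded.

**(3) Attraction.** The origin is stationary. The $(a,b)$ block of its Hessian is $\left[\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right]$, so it is a strict saddle. For small $\epsilon$, consider the open set

$$\{(s,a):0<|s|<\epsilon,\ |a|<\epsilon|s|^3\}.$$

On this set Lemma 1 gives $0<|s_+|\le|s|/2$ and $|a_+|/|s_+|^3=O(\epsilon^2)<\epsilon$. The set is therefore invariant, and $(x_k,y_k)\to0$ from each of its points. □

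## 4. An Attracting Saddle of Alternating Least Squares

In (2) the couplings must be weak, while the instability to be cancelled is strong. We obtain the needed amplification from four spare columns of the factors. They fit small entries of very different sizes, and normalizing these columns magnifies a weak coupling by the ratio of those sizes.

### 4.1. The Sensing Operator

Rescaling $M$ and changing the row and column bases orthogonally preserve the claims of Theorem 3. We may therefore assume that $\sigma_{r-4}=1$ and that $M$ is diagonal and nonnegative. Divide the first $n_0=5r+3$ coordinates as follows.

| Coordinates | Number | Diagonal of $M$ | Role |
|---|---|---|---|
| $H$ | $r-5$ | $\sigma_1,\dots,\sigma_{r-5}$ | learned directions |
| $\{0\}$ | $1$ | $1$ | learned direction of the clock |
| $D=\{d_1,d_2,d_3,d_4\}$ | $4$ | $0$ | decoys that hold the spare columns |
| $G=\{1,\dots,7\}$ | $7$ | $0$ | state of the clock |
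| $A$ | $4$ | $\sigma_{r-3},\dots,\sigma_r$ | directions that are never learned |
| $W$ | $4(r-2)$ | $0$ | cancellation |

The elements of $W$ are labeled by pairs $w=(a,i)$ with $a\in A$ and $i\in\{0,d_1,d_3\}\cup H$. Put

$$I'=H\cup D,\quad I=\{0\}\cup I',\quad G_0=\{0\}\cup G,\quad J'=A\cup W,\quad J=G\cup J'.$$

Then $|I|=r$. Let $i\mapsto\bar i$ be the involution of $I$ that exchanges $d_1$ with $d_2$ and $d_3$ with $d_4$, and fixes the other indices. Let $M_H$ and $M_A$ be the parts of $M$ supported on $H$ and $A$.

**The clock.** Set $\rho=\delta/4$ and $\tau=\rho^2/\sqrt{1+\rho^2}$, and define

$$q_1(\Delta)=\rho\Delta_{10}\Delta_{01}+\tau\sum_{j=1}^6\left(\Delta_{0,j+1}\Delta_{j1}+\Delta_{j+1,0}\Delta_{1j}\right).$$

Since $2\tau\le\rho$, we have $2|q_1(\Delta)|\le\rho\|\Delta\|_F^2$.

For $\pi\in\mathbb R^G$, let $u=(1,\pi)\in\mathbb R^{G_0}$ and $\nu=\|u\|^2$. Among $G_0\times G_0$ matrices whose columns are multiples of $u$, let $Z^c(\pi)=u\,[\alpha\ \ \beta^\top]$ be the unique minimizer of $\|Z-e_0e_0^\top\|_F^2-2q_1(Z)$. With $\pi_8=0$, its normal equations are

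$$\begin{aligned}
\nu\alpha&=1+\rho\pi_1\beta_1+\tau\pi_1\textstyle\sum_{j=1}^6\pi_{j+1}\beta_j,\\
\nu\beta_1&=\rho\pi_1\alpha+\tau\pi_1\pi_2\alpha+\tau\textstyle\sum_{j=1}^6\pi_j\beta_{j+1},\\
\nu\beta_j&=\tau\pi_{j-1}\beta_1+\tau\pi_1\pi_{j+1}\alpha\qquad(2\le j\le7).
\end{aligned}\tag{5}$$

For $\pi$ near zero, define

$$\psi(\pi)=\beta/\alpha,\qquad S=\nabla q_1(Z^c(\pi)),\qquad\Lambda(\pi)=S_{GG}-S_{G0}\,\psi(\pi)^\top.$$

Let $\mathcal L$ be the 14-dimensional space of functionals $\ell(\Delta)=\sum_{j\in G}(s_j\Delta_{j0}+t_j\Delta_{0j})$.

**Lemma 2.** *There is a polynomial curve $\gamma(p)=pe_1+O(p^2)$ in $\mathbb R^G$ such that:*

1. *$\psi(\gamma(p))=\gamma(\rho p)+O(p^{504})$ and $D\psi(\gamma(p))=\rho e_1e_1^\top+O(p)$;*
2. *$\Lambda(\gamma(p))=O(p^3)$;*
3. *the map sending $\ell\in\mathcal L$ to the coefficients of $p,\dots,p^7$ in $\ell(Z^c(\gamma(p)))$ and in $\ell(Z^c(\gamma(p))^\top)$ is a linear bijection onto $\mathbb R^{14}$.*

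*Proof.* By (5), $\alpha=1+O(\|\pi\|^2)$ and $\beta=\rho\pi_1e_1+O(\|\pi\|^2)$. Thus $\psi$ is analytic near $0$, with $D\psi(0)=\rho e_1e_1^\top$.

We find $\gamma$ by the classical matching of power series (see Cabré et al., 2003). For $k\ge2$, the coefficient of $p^k$ in $\psi(\gamma(p))-\gamma(\rho p)$ is $\rho e_1e_1^\top-\rho^k\mathrm{Id}$ applied to the $k$-th coefficient of $\gamma$, plus terms in earlier coefficients. This matrix is invertible. Solving successively up to degree $503$ proves the first claim.

Dividing the last line of (5) by $\alpha$ gives, with $\gamma_8=0$,

$$\nu\gamma_j(\rho p)=\tau\gamma_{j-1}(p)\gamma_1(\rho p)+\tau\gamma_1(p)\gamma_{j+1}(p)+O(p^{504})\qquad(2\le j\le7).$$

If $\gamma_j=O(p^{\min(j,k)})$ for all $j$, this identity gives the same bound with $k+1$ in place of $k$. Hence $\gamma_j(p)=\theta_jp^j+O(p^{j+1})$, where $\theta_1=1$ and $\rho^j\theta_j=\tau\rho\,\theta_{j-1}$. All $\theta_j$ are nonzero, and $\theta_2=\tau/\rho$. Along the curve,

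$$Z^c_{j0}=\theta_jp^j+O(p^{j+1}),\qquad Z^c_{0j}=\theta_j\rho^jp^j+O(p^{j+1}).\tag{6}$$

Every entry of $S_{GG}$ other than $S_{11}$ is now $O(p^3)$, and $S_{j0}\psi_k=O(p^{j+k})$. For the remaining entry of $\Lambda$,

$$\Lambda_{11}=\tau(Z^c_{02}+Z^c_{20})-\rho Z^c_{01}\psi_1=\left(\frac{\tau^2(1+\rho^2)}{\rho}-\rho^3\right)p^2+O(p^3).$$

The coefficient of $p^2$ vanishes by the choice of $\tau$. This proves the second claim.

By (6), the map in the third claim is block triangular. Its diagonal blocks $\theta_j\left[\begin{smallmatrix}1&\rho^j\\\rho^j&1\end{smallmatrix}\right]$ are invertible. □

**The decoys.** Let $\eta>0$ be small. By Lemma 2 there are functionals $\ell_d\in\mathcal L$, for $d\in D$, with $\ell_{\bar d}(\Delta)=\ell_d(\Delta^\top)$, such that $c_d=\ell_d(Z^c(\gamma(p)))$ satisfies

$$\begin{aligned}
c_{d_1}&=\eta p+O(p^8),&\qquad c_{d_2}&=-\rho\eta^5p^3+O(p^8),\\
c_{d_3}&=\eta p+O(p^8),&c_{d_4}&=-\rho\eta^3p+O(p^8).
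\end{aligned}\tag{7}$$

The norms of the $\ell_d$ tend to zero with $\eta$.

**The steering term.** Call a symmetric matrix $\Phi$ *admissible* if it is supported on $(G_0\times G_0)\cup(D\times D)\cup(A\times A)$ and $\|\Phi\|_F\le\delta/8$. It will steer the first step from a random initialization. The first part of Theorem 3 needs only $\Phi=0$.

Put $m=\|M_H\|_F$ and $F=M_H/m$. If $H$ is empty, take $F=\Phi=0$. Define

$$\mathcal T\Delta=\Delta-\sum_{d\in D}\ell_d(\Delta)\,e_de_{\bar d}^\top-\langle\Phi,\Delta\rangle F.$$

Also put $c_0^\star=1$, and $c_i^\star=M_{ii}(1-\langle\Phi,M_A\rangle/m)$ for $i\in H$. For such $i$ we have $M_{ii}\ge1$, $m\ge1$ and $\|M_A\|_F\le2$, so $c_i^\star\ge3/4$.

**The cancellation.** Assign to each $w=(a,i)\in W$ a decoy $d(w)$ and two coefficients:

$$\big(d(w),\kappa_w,\kappa'_w\big)=\begin{cases}(d_2,\ \eta M_{aa},\ 0),&i\in\{d_1,d_3\},\\[2pt](d_4,\ \eta M_{aa}/c_i^\star,\ \eta^2M_{aa}/c_i^\star),&i\in\{0\}\cup H.\end{cases}$$

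Define

$$q_2(\Delta)=\sum_{w=(a,i)}\Big[\kappa_w\big(\Delta_{a\bar i}\Delta_{d(w),w}+\Delta_{\bar ia}\Delta_{w,d(w)}\big)+\kappa'_w\Delta_{w,d(w)}\Delta_{d(w),w}\Big],$$

$$Q(\Delta)=\|\mathcal T\Delta\|_F^2-2q_1(\Delta)-2q_2(\Delta).\tag{8}$$

Fix $\eta$ so small that $\|\mathcal T-\mathrm{Id}\|\le\delta/6$ and $2|q_2(\Delta)|\le\frac\delta4\|\Delta\|_F^2$ for every admissible $\Phi$. This choice does not depend on $n$ or $\Phi$. Then

$$\big|Q(\Delta)-\|\Delta\|_F^2\big|\le\left(\tfrac\delta2+\tfrac\delta4+\tfrac\delta4\right)\|\Delta\|_F^2.$$

Write $Q(\Delta)=\langle\Delta,\mathcal H\Delta\rangle$ with $\mathcal H$ self-adjoint, and set $\mathcal A=\mathcal H^{1/2}$. This operator satisfies (3). Moreover $Q(\Delta^\top)=Q(\Delta)$, and

$$\mathcal H\Delta=\mathcal T^*\mathcal T\Delta-\nabla q_1(\Delta)-\nabla q_2(\Delta).\tag{9}$$

### 4.2. The Mapping Function

In this subsection $n=n_0$ and $\Phi$ is any admissible matrix. Following Jain et al. (2013), we track column spaces.

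If $X$ has full column rank, the $Y$-subproblem has a unique solution. The product $Z=XY^\top$ minimizes $Q(Z-M)$ among matrices with columns in $\operatorname{range}(X)$. If $Z$ has rank $r$, its row space is $\operatorname{range}(Y)$. Since $f(X,Y)=f(Y,X)$, both half-steps of ALS apply this same map on $r$-dimensional subspaces. It is continuous on the open set where $Z$ has rank $r$.

We represent subspaces as ranges of $\left[\begin{smallmatrix}\mathrm{Id}\\P\end{smallmatrix}\right]$, with $P\in\mathbb R^{J\times I}$. Then $Z=Z(P)$ is determined by

$$Z=\begin{bmatrix}\mathrm{Id}\\P\end{bmatrix}[\,C\ \ L\,],\qquad[\,\mathrm{Id}\ \ P^\top]R=0,\qquad R=\mathcal H(Z-M).\tag{10}$$

This is a positive definite linear system for $C\in\mathbb R^{I\times I}$ and $L\in\mathbb R^{I\times J}$, so both are analytic in $P$. Where $C$ is invertible, a half-step is

$$g(P)=(C^{-1}L)^\top.$$

Call $P$ a *clock state* if it vanishes outside $G\times\{0\}$, and identify it with $\pi=P_{G0}$.

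**Lemma 3.** *At a clock state $\pi$, the matrix $Z$ equals $Z^c(\pi)$ on $G_0\times G_0$. Its other entries vanish, except for*

$$Z_{d\bar d}=\ell_d(Z^c)\quad(d\in D),\qquad Z_{ii}=M_{ii}\big(1+\langle\Phi,Z-M\rangle/m\big)\quad(i\in H).$$

*The residual is $R=Z^c-e_0e_0^\top-S-M_A$.*

*There is $\epsilon_0>0$, independent of $\Phi$, with the following property. For $\|\pi\|\le\epsilon_0$, the matrix $C$ is invertible exactly when all $\ell_d(Z^c)$ are nonzero, and then $g(\pi)=\psi(\pi)$.*

*Proof.* The formula for $Z$ is not circular, since $\Phi$ vanishes on $H\times H$. For this $Z$ we have $\mathcal T(Z-M)=Z^c-e_0e_0^\top-M_A$. This matrix vanishes on $I'\times I'$, so $\mathcal T^*$ fixes it. Also $\nabla q_2(Z-M)=0$. Thus (9) gives the stated residual, and (10) reduces to (5).

For small $\pi$ we have $\alpha\ne0$, and the part of $Z-M$ outside $H\times H$ has norm at most $3$. Therefore $Z_{ii}\ge5/8$ for $i\in H$. The remaining claims follow. □

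At $P=\gamma(p)$, the nonzero entries of $C$ are $c_i=C_{i\bar i}$. They are given by (7) for $i\in D$, and they equal $c_i^\star+O(p)$ otherwise. A superscript $+$ denotes the next half-step, so $c_i^+$ is the value at $\gamma(\rho p)$.

**Lemma 4.** *At $P=\gamma(p)$ with small $p>0$, the Jacobian $\xi\mapsto\xi^+=Dg(P)\xi$ splits into the following blocks.*

1. *On the entries $G\times\{0\}$ it is $D\psi$.*
2. *For $i\in I'$, we have $\xi^+_{G\bar i}=\Lambda^\top\xi_{Gi}/c_i$.*
3. *For $w=(a,i)$, put $d=d(w)$, $\sigma=M_{aa}$ and $(x,y,z)=(\xi_{ai},\xi_{a\bar i},\xi_{w\bar d})$. Then*

$$x^+=\frac{\sigma y+\kappa_wc_{\bar d}\,z}{\nu_i\,c_{\bar i}},\qquad z^+=\frac{\kappa_wc_ix+\kappa'_wc_{\bar d}\,z}{c_d},\qquad y^+=\frac{\sigma x}{c_i}\ \text{ if }\bar i\ne i.\tag{11}$$

*Here $\nu_0=\nu$, and $\nu_i=1$ for $i\ne0$. If $\bar i=i$, then $x$ and $y$ are the same variable. On all remaining entries the Jacobian is zero.*

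*Proof.* The first block comes from Lemma 3. For the others, differentiate (10) in the direction $\xi$:

$$\dot Z=\begin{bmatrix}0\\\xi\end{bmatrix}[\,C\ \ L\,]+\begin{bmatrix}\mathrm{Id}\\P\end{bmatrix}[\,\dot C\ \ \dot L\,],\qquad[\,\mathrm{Id}\ \ P^\top]\mathcal H\dot Z+[\,0\ \ \xi^\top]R=0.\tag{12}$$

This system has a unique solution $(\dot C,\dot L)$, so it is enough to exhibit one. The image of $\xi$ is then given by

$$\xi^{+\top}=C^{-1}\big(\dot L-\dot C\,g(P)^\top\big).\tag{13}$$

In both cases below, $\dot Z$ vanishes on $G_0\times G_0$, $I'\times I'$ and $J'\times J'$. Such a matrix is fixed by $\mathcal T$ and $\mathcal T^*$, and $\nabla q_1$ vanishes on it. Hence $\mathcal H\dot Z=\dot Z-\nabla q_2(\dot Z)$.

*Case 1: $\xi$ is supported on $G\times I'$.* Identify $\xi$ with this block, and take

$$\dot C_{0I'}=-\pi^\top\xi\,C_{I'I'}/\nu,\qquad\dot C_{I'0}=-\xi^\top R_{G0},\qquad\dot L_{I'G}=-\xi^\top R_{GG},$$

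with all other entries zero. Then $\dot Z$ is supported on $(G_0\times I')\cup(I'\times G_0)$, so $\nabla q_2(\dot Z)=0$. The first choice solves row $0$ of the normal equation in (12), and the other two solve its rows $I'$.

Since $Z^c_{GG}=Z^c_{G0}\psi^\top$, we have $R_{GG}-R_{G0}\psi^\top=-\Lambda$. Now (13) gives the second block.

*Case 2: $\xi$ is supported on $J'\times I$.* Take $\dot C=0$, and let $\dot L$ be supported on the columns $J'$. Every nonzero entry of $\dot Z$ or $\mathcal H\dot Z$ then has exactly one index in $J'$. So (12) holds automatically in the columns outside $J'$. In the columns $J'$ it reads

$$\nu_j\dot L_{jl}=M_{ll}\,\xi_{lj}+[\nabla q_2(\dot Z)]_{jl}\qquad(j\in I,\ l\in J').$$

Note that $\dot Z_{l\bar j}=c_j\xi_{lj}$. The only entries of $\nabla q_2(\dot Z)$ in $I\times J'$ that can be nonzero are, for $w=(a,i)$ and $d=d(w)$,

$$[\nabla q_2(\dot Z)]_{\bar ia}=\kappa_wc_{\bar d}\,z,\qquad[\nabla q_2(\dot Z)]_{dw}=\kappa_wc_ix+\kappa'_wc_{\bar d}\,z.$$

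These formulas determine $\dot L$. By (13), $\xi^+_{l\bar j}=\dot L_{jl}/c_j$, which gives (11). The entries $\xi_{wj}$ with $j\ne\bar d$ do not appear on the right-hand side, and the corresponding entries of $\xi^+$ vanish. □

Some entries of this Jacobian blow up as $p\downarrow0$. In a product of consecutive Jacobians, however, they cancel.

**Proposition 1.** *The mapping $g$ and the curve $\gamma$ satisfy the hypotheses of Theorem 4 with $K=9$, $T=14$ and $N=252$.*

*Proof.* By (7), $\|C^{-1}\|=O(p^{-3})$ at $\gamma(p)$. Since $C$ is analytic in $P$, the same bound holds on $B(\gamma(p),p^9)$. The first two derivatives of $C^{-1}L$ are therefore $O(p^{-9})$ on this ball. This is (a). Condition (b) follows from Lemmas 2 and 3. We verify (c) block by block.

*The clock block.* By Lemma 2, the product of fourteen Jacobians is $\rho^{14}e_1e_1^\top+O(p)$.

*The block $G\times I'$.* We have $\Lambda=O(p^3)$ and $1/(c_ic_{\bar i}^+)=O(p^{-4})$. Any two consecutive steps therefore have product $O(p^2)$.

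*The blocks (11) with $i\in\{d_1,d_3\}$.* One step sends $x$ to $(y,z)$ with norm $O(p^{-2})$, and sends $(y,z)$ to $x$ with norm $O(p^{-3})$. Two steps multiply $x$ by

$$\frac1{c^+_{\bar i}}\left(\frac{\sigma^2}{c_i}+\frac{\eta^2\sigma^2c^+_{d_1}c_i}{c_{d_2}}\right)=\sigma^2\,\frac{c_{d_2}+\eta^2c^+_{d_1}c_i^2}{c_i\,c_{d_2}\,c^+_{\bar i}}.\tag{14}$$

By (7), the numerator on the right is

$$-\rho\eta^5p^3+\eta^2(\eta\rho p)(\eta p)^2+O(p^8)=O(p^8).$$

The denominator vanishes to order at most seven, so (14) is $O(p)$. Fourteen steps thus have norm $O(p^7)$ on $x$, and norm $O(p^{-2}p^6p^{-3})=O(p)$ on $(y,z)$.

*The blocks (11) with $i\in\{0\}\cup H$.* Use the coordinates $(c_i^\star x,\ c_{d_3}z)$. Since $c^+_{d_3}/c_{d_4}=-\eta^{-2}+O(p)$, one step has the matrix

$$\frac{\sigma}{c_i^\star}\begin{bmatrix}1&\eta\\-\eta^{-1}&-1\end{bmatrix}+O(p).$$

Its constant part has square zero. Fourteen steps therefore have norm $O(p^7)$ in these coordinates, and $O(p^6)$ in the original ones. □

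### 4.3. Proof of Theorem 3

**(1) An open basin.** First let $n=n_0$. By Proposition 1 and Theorem 4, some cusp $\Omega(p_0)$ is attracted to $P=0$. Let $\mathcal U$ be the set of subspaces that reach this cusp after finitely many half-steps without loss of rank. This set is nonempty, open and forward invariant.

Now let $n\ge n_0$. The loss splits into a function of the first $n_0$ columns of $Z$ and the squared norm of the other columns. So if $X_0$ has full rank, $Y_1$ vanishes outside its first $n_0$ rows. From then on, ALS coincides with the iteration in dimension $n_0$. Let $\mathcal X$ consist of the full-rank $X_0$ for which $Y_1$ has full rank and $\operatorname{range}(Y_1)\in\mathcal U$. This set is open, and it contains every $X_0$ whose range lies in $\mathcal U$.

For $X_0\in\mathcal X$, all factors have full rank, so all subproblems have unique solutions. Since $Z(P)$ is continuous, $X_kY_k^\top$ converges to

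$$Z^\star=Z(0)=\sum_{i\in\{0\}\cup H}c_i^\star e_ie_i^\top,$$

which has rank $r-4$.

**(2) The limit is a strict saddle.** For large $k$, let $P_k$ represent $\operatorname{range}(X_k)$, and choose $\Gamma_k$ so that

$$X_k\Gamma_k=\begin{bmatrix}\mathrm{Id}\\P_k\end{bmatrix}(\mathrm{Id}+P_k^\top P_k)^{-1/2}.$$

The normalized factors converge to $X^\star=\left[\begin{smallmatrix}\mathrm{Id}\\0\end{smallmatrix}\right]$ and $Y^\star=Z^\star X^\star$. By Lemma 3, the residual there is $R=-M_A$. Both factors vanish on the rows $A$, so $RY^\star=R^\top X^\star=0$. The limit is therefore stationary.

Index the columns of the factors by $I$, and choose $a\in A$ and $d\in D$. Column $d$ of $Y^\star$ is zero. In the direction $(\dot X,\dot Y)=(s\,e_ae_d^\top,\ e_ae_d^\top)$, the Hessian form of (2) thus equals

$$Q(e_de_a^\top)-2sM_{aa},$$

which is negative for large $s$. This proves the first part for every admissible $\Phi$.

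**(3) Steering the first step.** Assume $\|M\|_F\ge60/\delta$. Then $m^2\ge3600/\delta^2-5$, so $m\ge51/\delta$.

Take $\Phi=0$ for the moment. Choose $\pi^\circ=\gamma(p)$ with $p$ so small that Theorem 4 applies and the whole orbit has norm at most $\epsilon_0$. By Lemma 3, this orbit consists of clock states, and it is also the orbit of $\pi^\circ$ for every other admissible $\Phi$. It enters $\Omega(p_1)$ for every $p_1>0$, and these cusps do not depend on $\Phi$. Hence the subspace $U^\circ$ represented by $\pi^\circ$ lies in $\mathcal U$ for every admissible $\Phi$.

Let $B_0$ be the orthogonal projector onto the span of $(1,\pi^\circ)\in\mathbb R^{G_0}$ and the four vectors $e_d$. Put $M_0=M-M_H$. Then

$$\|M_0-B_0\|_F^2\le10,\qquad\zeta:=\langle M_0-B_0,M_0\rangle\in[0,5].$$

Let $\mu\ge m/2$ be the larger root of $\mu^2-m\mu+\zeta=0$, and choose

$$\Phi=(M_0-B_0)/\mu.$$

This matrix is admissible, since $\|\Phi\|_F\le2\sqrt{10}/m\le\delta/8$. Also $m-\langle\Phi,M\rangle=m-\zeta/\mu=\mu$, so $\mathcal TM=M_0+\mu F$. Both $\nabla q_1(M)$ and $\nabla q_2(M)$ vanish. By (9),

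$$B:=\mathcal A^*\mathcal A(M)=M_0+\mu F-\mu\Phi=B_0+\mu F.$$

Thus $B$ is symmetric of rank $r$, with range $U^\circ$. In particular, the spectral initialization lies in $\mathcal X$.

**(4) Random initialization.** In this step, constants do not depend on $n$. Let $X_0$ be standard Gaussian, and let $\Xi$ consist of its first $n_0$ rows. Put $Z=X_0Y_1^\top$ and $\widetilde B=B-(\mathcal H-\mathrm{Id})Z$. The normal equations give

$$Y_1=\widetilde B^\top X_0(X_0^\top X_0)^{-1}.$$

Since $Q(Z-M)\le Q(M)$, both $\|Z\|_F$ and $\|\widetilde B\|_F$ are bounded by a constant.

The operator $\mathcal H-\mathrm{Id}$ reads and writes only the leading $n_0\times n_0$ block. We therefore regard $B$ and $\widetilde B$ as $n_0\times n_0$ matrices. The leading block of $Z$ is $\Xi(X_0^\top X_0)^{-1}\Xi^\top\widetilde B$. By Chebyshev's inequality, $X_0^\top X_0\succeq\frac n2\mathrm{Id}$ with probability $1-O(1/n)$. On this event,

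$$\|\widetilde B^\top\Xi-B\Xi\|=O(\|\Xi\|_F^3/n).$$

Let $V$ be an orthonormal basis matrix of $U^\circ$, so that $B\Xi=V(V^\top BV)(V^\top\Xi)$. Multiply $\widetilde B^\top\Xi$ on the right by $(V^\top\Xi)^{-1}(V^\top BV)^{-1}$. This shows that

$$\operatorname{range}(Y_1)=\operatorname{range}(V+E),\qquad\|E\|=O\!\left(\frac{\|\Xi\|_F^3}{n\,\sigma_{\min}(V^\top\Xi)}\right).$$

The set $\mathcal U$ is a neighborhood of $U^\circ$ that does not depend on $n$. So, on the same event, $X_0\in\mathcal X$ unless

$$\sigma_{\min}(V^\top\Xi)\le C_1\|\Xi\|_F^3/n\tag{15}$$

for a suitable constant $C_1$.

The matrix $V^\top\Xi$ is an $r\times r$ standard Gaussian matrix. If its least singular value is at most $t$, some column lies within $\sqrt r\,t$ of the span of the others. This has probability $O(t)$.

Write $\Xi=\varrho\,\Theta$, where $\varrho=\|\Xi\|_F$ is independent of $\Theta$. Then

$$\Pr\{\sigma_{\min}(V^\top\Theta)\le t\}\le\frac{\Pr\{\sigma_{\min}(V^\top\Xi)\le t\}}{\Pr\{\varrho\le1\}}=O(t)$$

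for all $t>0$. Conditioning on $\varrho$ shows that (15) has probability $O(\mathbb E\varrho^2/n)=O(1/n)$. This proves the second part. □

### 4.4. Stylized Applications of Theorem 3

**Example 1** (Perfectly Conditioned Targets)**.** *Let $M$ be an orthogonal projector. If $r=5$ and $n=28$, then for every $\delta\in(0,1)$ there is an operator satisfying (3) on which ALS fails with positive probability from a Gaussian initialization. If $r\ge3600/\delta^2$ is fixed, the operators can be chosen so that this probability tends to one as $n\to\infty$.*

The first statement includes values of $\delta$ for which Jain et al. (2013) guarantee success from the spectral initialization.

**Example 2** (Fixed Rank)**.** *Let $M$ have singular values $(60/\delta,1,1,1,1,1)$. For the operator of Theorem 3, rank-six ALS fails with probability $1-O_\delta(1/n)$ from a Gaussian initialization.*

**Example 3** (Few Measurements)**.** *Theorem 3 remains true with $O_\delta(nr)$ measurements if (3) is replaced by RIP of order $4r$ with constant $\delta$.*

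To see this, let $\Delta'$ be the trailing $(n-n_0)\times(n-n_0)$ block of $\Delta$. The form (8) is $\|\Delta'\|_F^2$ plus a form in at most $2nn_0$ other entries. There is an operator $\mathcal G$ on the trailing block that has $O_\delta(nr)$ outputs and RIP of order $4r$ with constant $\delta$ (Candès & Plan, 2011, Theorem 2.3). Replace $\|\Delta'\|_F^2$ by $\|\mathcal G(\Delta')\|_2^2$. Since $\operatorname{rank}\Delta'\le\operatorname{rank}\Delta$, the new operator has the stated RIP.

Each subproblem with a full-rank fixed factor still splits into two parts. The part in the first $n_0$ rows of the unknown is unchanged. The part in the other rows is a positive definite quadratic form, so those rows vanish as before. The ALS iterates are therefore the same. The matrix $B$, the residual at the limit, and the direction of negative curvature are also unchanged.
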